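\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{restated}{Theorem 1}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\newtheorem{proposition}[lemma]{Proposition}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\avg}[1]{\langle#1\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\UU}{\mathbf{U}}

\begin{document}
\title{Bounding landscape fluctuation from unitary invariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cost concentration is a basic obstacle to training variational quantum circuits. For circuits of independent local $2$-designs in any geometry, Zhang, Zhu and Wang bounded the fluctuation of the cost from below in terms of the Hamiltonian locality, the local depth and the block size. Their proof combines Weingarten calculus with an expansion over sets of paths. In this work, we give a half-page proof of the same bound under the same hypotheses, using only the invariance of the Haar measure and Parseval's identity. Symmetry replaces each Hamiltonian term by a stabilizer of the input state. That observable is then held fixed, and each block touching it can shrink its mean squared expectation value only by a bounded factor. No integration formula, Clifford group or path expansion is needed.
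\end{abstract}

\section{Introduction}

Variational quantum algorithms search for low-energy states by tuning a parametrized quantum circuit (PQC) with a classical optimizer. Since the energy is estimated from finitely many measurements, the search needs a cost function that varies appreciably with the parameters. In a barren plateau, this variation is exponentially small in the number of qubits~\cite{McClean2018,Arrasmith2022}. Lower bounds that exclude such behavior are known for shallow circuits with local costs~\cite{Cerezo2021,Uvarov2021,Napp2022,Cerezo2023}, and for deep circuits in which each qubit meets few gates~\cite{Zhang2024}. Building on Ref.~\cite{Zhang2024}, Zhang, Zhu and Wang~\cite{ZZW} proved a bound on the cost variance for arbitrary layouts and block sizes. It is the main theorem of their study of learnability.

However, the proofs of these bounds rest on an explicit description of the second moments of random gates. References~\cite{Uvarov2021,Zhang2024,ZZW} propagate two copies of each Pauli string backward through the circuit. In Ref.~\cite{ZZW}, selection channels then sort the surviving strings into path sets, whose lengths and head widths must be estimated. For two-site gates, Napp~\cite{Napp2022} uses a random walk on identity and swap labels, and Ref.~\cite{Cerezo2023} also tracks swap operators. The shortest related arguments that we know concern Pauli operators of weight one and retain only the histories in which the operator does not spread~\cite{Deshpande2022,Angrisani2024,Schuster2025}. They too begin from a twirling formula, or from the theorem that the Clifford group is a $2$-design.

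In this work, we prove the theorem of Ref.~\cite{ZZW} directly from the defining property of a Haar-random unitary $B$: for any fixed unitary $V$, the product $VB$ has the same distribution as $B$. We use this property twice. At the output of the circuit, it separates the Hamiltonian terms and turns each into a product of $Z$ operators. At a single block, it forces a conserved sum of squares to be shared equally on average. What remains is to count the blocks that touch each term.

\section{Basic setup}

Consider $N$ qubits in the state $\ket{\bm 0}=\ket{0}^{\otimes N}$ and a PQC $\UU=B_L\cdots B_1$. The block $B_k$ acts on a fixed set of qubits $A_k$, and no geometry is imposed on these sets. The maximum block size is $\beta=\max_k|A_k|$. The maximum local depth $\chi$ is the largest number of blocks acting on one qubit. The blocks are independent, and each forms a unitary $2$-design on $A_k$. This means that a polynomial of bidegree $(t,t)$ in the entries of $B_k$ and their conjugates, with $t\le 2$, has the same average as under the Haar measure.

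The Hamiltonian is $H=\sum_j\lambda_jh_j$, where the $h_j$ are distinct Pauli strings and $\bm\lambda$ is a nonzero real vector. We write $s(h)$ for the set of qubits on which a string $h$ is not the identity, and call $H$ $r$-local if $|s(h_j)|\le r$ for all $j$. The cost function is $C=\avg{H}$, where $\avg{O}=\bra{\bm 0}\UU^\dagger O\UU\ket{\bm 0}$.

We keep the two standing conventions of Ref.~\cite[Appendix B]{ZZW}: no $h_j$ is the identity, and every $s(h_j)$ lies in $s(\UU)=\bigcup_kA_k$. Without them the cost could be constant, as it is for $H=I$ or for a $Z$ operator on an idle qubit.

\section{Landscape fluctuation}

The landscape fluctuation of Ref.~\cite{ZZW} is
\begin{equation}
    \sigma=\frac{\sqrt{\var[C]}}{\|\bm\lambda\|_1},
\end{equation}
with the variance taken over the random blocks. It obeys the following bound.

\begin{theorem}[Zhang, Zhu and Wang~\cite{ZZW}]\label{thm:main}
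Let $H$ be $r$-local, and let $\UU$ consist of independent local $2$-designs with maximum local depth $\chi$ and maximum block size $\beta$. Then
\begin{equation}
    \sigma\ge 2^{-r\chi\beta}\,\frac{\|\bm\lambda\|_2}{\|\bm\lambda\|_1}.
\end{equation}
\end{theorem}

The complete proof is Appendix~\ref{app:proof}, and it follows a simple picture. A term with support $s$ fluctuates exactly as much as $Z_s=\prod_{q\in s}Z_q$. Before any block is applied, the squared expectation value of $Z_s$ equals $1$. Now apply the blocks one at a time. A block that misses $s$ leaves this quantity unchanged, and a block that meets $s$ preserves at least a fraction $4^{-\beta}$ of it on average. At most $r\chi$ blocks meet $s$, so at least $4^{-r\chi\beta}$ is left at the output.

\section{Discussion}

We have derived the local-depth bound from invariance and the conservation of a norm. Two choices account for the saving. First, the one-block estimate compares terms that are equal by symmetry and have a known sum, so no formula for the two-copy twirl is required. Second, the observable is matched to the input state before any estimate is made. It can then stay fixed throughout, and the first block on a wire is treated like every other block. This removes the selection channels, path sets, lengths and head widths of the original proof.

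Several ingredients have known counterparts. The absence of cross terms in the variance appears in Refs.~\cite{Uvarov2021,Napp2022,Letcher2023,ZZW}. The equality in Eq.~\eqref{eq:key} below is the familiar transition rule for squared Pauli coefficients in a random circuit~\cite{Harrow2009}. The closest precedent for the inequality is the argument of Schuster \emph{et al.}~\cite[Appendix A.6.2]{Schuster2025}, where $1/(4^b-1)$ is the probability that a single-qubit $Z$ operator returns to itself under a random $b$-qubit gate. Our contribution is the short, self-contained route to the full theorem.

The method also retains the finer information in earlier proofs. Appendix~\ref{app:tighter}, which is not needed for Theorem~\ref{thm:main}, recovers the tighter path-set bound of Ref.~\cite{ZZW} and extends Napp's lower bound for qubits to blocks of any size.

\clearpage
\appendix
\numberwithin{equation}{section}

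\section{Theorem and proof}\label{app:proof}

In this section, we prove Theorem~\ref{thm:main} without using any result from the works cited above. We begin with the effect of one block.

\begin{lemma}\label{lem:block}
Let $\rho$ be a fixed state, let $B$ be Haar-random on a set $A$ of $b$ qubits, and let $h$ be a Pauli string whose support meets $A$. Then
\begin{equation}
    \E\,[\tr(hB\rho B^\dagger)]^2\ge\frac{[\tr(h\rho)]^2}{4^b-1}.
\end{equation}
\end{lemma}

\begin{proof}
Write $h=Q\otimes R$ with $Q\ne I$ on $A$, and let $K=\tr_{\bar A}[(I\otimes R)\rho]$, where the trace is over the qubits outside $A$. Then $K$ is Hermitian, $\tr(h\rho)=\tr(QK)$, and $\tr(hB\rho B^\dagger)=\tr(QBKB^\dagger)$.

Let $P$ run over the $4^b-1$ non-identity Pauli strings on $A$. Each has the same eigenvalues and multiplicities as $Q$, so $P=V^\dagger QV$ for some unitary $V$. Since $VB$ is distributed as $B$, all the variables $\tr(PBKB^\dagger)$ have the same distribution. Moreover, Parseval's identity gives $\sum_P[\tr(PK)]^2=2^b\tr(K^2)-(\tr K)^2$, which is unchanged when $K$ is replaced by $BKB^\dagger$. Hence
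\begin{equation}\label{eq:key}
    (4^b-1)\,\E\,[\tr(QBKB^\dagger)]^2
    =\E\sum_P[\tr(PBKB^\dagger)]^2
    =\sum_P[\tr(PK)]^2
    \ge[\tr(QK)]^2,
\end{equation}
as claimed.
\end{proof}

\begin{restated}
Let $H$ be $r$-local, and let $\UU$ consist of independent local $2$-designs with maximum local depth $\chi$ and maximum block size $\beta$. Then $\sigma\ge 2^{-r\chi\beta}\|\bm\lambda\|_2/\|\bm\lambda\|_1$.
\end{restated}

\begin{proof}
The functions $C$ and $C^2$ have bidegrees $(1,1)$ and $(2,2)$ in each of the independent blocks, so we may take the blocks to be Haar-random. A fixed unitary on one qubit of $s(\UU)$, applied at the output, can be moved back to the last block on that qubit and absorbed into it. Such unitaries therefore preserve the distribution of the output state.

Two distinct Pauli strings $g,h$ on $s(\UU)$ differ at some qubit, and some Pauli operator on that qubit commutes with one and anticommutes with the other. Applying it flips the sign of $\avg{g}\avg{h}$, so $\E[\avg{g}\avg{h}]=0$. The case $g=I$ gives $\E[C]=0$. Single-qubit unitaries also rotate $h_j$ into $Z_{s(h_j)}$, where $Z_s=\prod_{q\in s}Z_q$. Thus
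\begin{equation}\label{eq:var}
    \var[C]=\sum_j\lambda_j^2\,\E\big[\avg{h_j}^2\big]=\sum_j\lambda_j^2\,\E\big[\avg{Z_{s(h_j)}}^2\big].
\end{equation}

Fix $s=s(h_j)$, let $\rho_k$ be the state after $k$ blocks, and put $v_k=\E\,[\tr(Z_s\rho_k)]^2$. Then $v_0=1$. If $A_k$ misses $s$, then $B_k$ commutes with $Z_s$ and $v_k=v_{k-1}$. Otherwise Lemma~\ref{lem:block}, applied conditionally on the earlier blocks, gives $v_k\ge 4^{-\beta}v_{k-1}$. At most $r\chi$ blocks meet $s$, so $v_L\ge 4^{-r\chi\beta}$. By Eq.~\eqref{eq:var}, $\var[C]\ge 4^{-r\chi\beta}\|\bm\lambda\|_2^2$, which is the assertion.
\end{proof}

\section{Details on tighter bounds}\label{app:tighter}

In this section, we obtain two refinements by keeping more terms of the last sum in Eq.~\eqref{eq:key}. The blocks are again Haar-random. For a Pauli string $g$, let $v_k(g)=\E\,[\tr(g\rho_k)]^2$, so that $\var[C]=\sum_j\lambda_j^2v_L(h_j)$. Write $g=Q\otimes R$ with $Q$ on $A_k$. If $Q=I$, then $v_k(g)=v_{k-1}(g)$. If $Q\ne I$, the equalities in Eq.~\eqref{eq:key} give
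\begin{equation}\label{eq:rec}
    v_k(Q\otimes R)=\frac{1}{4^{|A_k|}-1}\sum_{P\ne I}v_{k-1}(P\otimes R).
\end{equation}

\subsection{Blocks crossing a boundary}

The first refinement charges nothing for blocks that lie entirely inside a chosen region.

\begin{proposition}
For every Pauli string $h$ and every set $S$ with $s(h)\subseteq S\subseteq s(\UU)$,
\begin{equation}
    v_L(h)\ge 3^{-|S|}\prod_{k:\,A_k\cap S\ne\varnothing}\frac{4^{|A_k\cap S|}-1}{4^{|A_k|}-1}.
\end{equation}
\end{proposition}

\begin{proof}
Rotate each input qubit in $S$ by an independent Haar-random unitary. The first block on that qubit absorbs the rotation, so $v_L$ is unchanged. Each component of a uniformly random Bloch vector has mean square $1/3$. Hence $m_k=\min\{v_k(g):s(g)\subseteq S\}$ now starts from $m_0=3^{-|S|}$. If $A_k$ misses $S$, then $m_k=m_{k-1}$. Otherwise, keep in Eq.~\eqref{eq:rec} the strings $P$ supported in $A_k\cap S$. This gives
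\[
    v_k(g)\ge\frac{4^{|A_k\cap S|}-1}{4^{|A_k|}-1}\,m_{k-1}
\]
whenever $s(g)\subseteq S$ and $Q\ne I$. The same holds for $Q=I$, because the fraction is at most $1$. Minimize over $g$ and iterate.
\end{proof}

For two-qubit blocks, the bound is $3^{-|S|}5^{-n}$, where $n$ counts the blocks joining $S$ to its complement. Taking $S=s(h)$ and $S=s(\UU)$ gives the two bounds in Ref.~\cite[Eq.~(4)]{Napp2022} for qubits.

\subsection{Path sets}

We now recover the tighter bound of Ref.~\cite[Appendix B]{ZZW}. The path sets, and the choice of terms to keep, are taken from that work.

Give the input the label $0$. For $0\le i<k$, let $c_{ik}$ consist of the qubits in $A_k$ whose latest block before $k$ is $i$, with $i=0$ if there is none. These sets partition $A_k$. Call $i$ a predecessor of $k$ if $c_{ik}\ne\varnothing$, and define
\begin{equation}
    \omega_{0k}=\frac{2^{|c_{0k}|}-1}{4^{|A_k|}-1},
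    \qquad
    \omega_{ik}=\frac{4^{|c_{ik}|}-1}{4^{|A_k|}-1}\quad(i\ge1).
\end{equation}
A path set from a set $T$ of blocks is formed by choosing one predecessor for each block in $T$, then one for each newly reached block, and so on until every path reaches $0$. Paths can thus merge but cannot split. The weight of a path set is the product of $\omega_{ik}$ over its edges. This equals $2^{-2l-w}$, where $l$ and $w$ are the length and head width of Ref.~\cite{ZZW}.

Let $W(T)$ be the total weight of the path sets from $T$, with $W(\varnothing)=1$. Choosing the predecessor of $k=\max T$ first shows that
\begin{equation}\label{eq:W}
    W(T)=\sum_{i<k}\omega_{ik}\,W\big((T\cup\{i\})\setminus\{0,k\}\big).
\end{equation}
Finally, let $T_k(g)$ be the set of blocks that, among the first $k$, act last on some qubit of $s(g)$. The path sets covering $h_j$ are those from $T_L(h_j)$.

\begin{proposition}[Path-set bound~\cite{ZZW}]
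The cost variance satisfies $\var[C]\ge\sum_j\lambda_j^2\,W(T_L(h_j))$.
\end{proposition}

\begin{proof}
Call $g$ $k$-admissible if it is $I$ or $Z$ on every qubit untouched by the first $k$ blocks. We show by induction that $v_k(g)\ge W(T_k(g))$ for such $g$. This suffices, since each $h_j$ is $L$-admissible.

For $k=0$, both sides equal $1$. If $A_k$ misses $s(g)$, then $g$ is $(k-1)$-admissible and neither side changes at step $k$. Otherwise $k=\max T_k(g)$. For each $i<k$, keep in Eq.~\eqref{eq:rec} the strings $P\ne I$ supported in $c_{ik}$, allowing only the letters $I$ and $Z$ when $i=0$. These families are disjoint, and the $i$th has $(4^{|A_k|}-1)\,\omega_{ik}$ members. For each member, $P\otimes R$ is $(k-1)$-admissible and
\[
    T_{k-1}(P\otimes R)=(T_k(g)\cup\{i\})\setminus\{0,k\}.
\]
The induction hypothesis and Eq.~\eqref{eq:W} complete the step.
\end{proof}

\end{document}
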